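# Coarse Coordination of Informal Transit: Permit Zones, Few Prices and the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the informal transit model of Jalota and Tsao, selfish minibus drivers can lose half of the attainable profit, while a fully informed planner who sets a separate toll on every route loses essentially nothing. We ask what that planner can secure when it may treat routes in only $k$ different ways.

For cumulative driver profit, with either $k$ permit zones or $k$ distinct budget-balanced cross-subsidy rates, the price of anarchy is exactly
$$C_k=1+\frac1{U(k-1)},$$
where $U(x)$ is the expected number of uniform draws from $[0,1]$ needed for their sum to exceed $x$. Thus $C_1=2$, $C_2=1+1/e$ and $C_3=1+1/(e^2-e)$. The same constant is the price of anarchy for rider throughput when fares contain only $k$ distinct markups over cost, which may be arbitrarily small.

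We also study throughput at fixed fares whose markups lie within a factor $\kappa$ of each other. If the planner may close routes and form $k$ zones, the price of anarchy exceeds one by $(1+o(1))(\ell/\ln(1+\ell)-1)$ as $k+\kappa\to\infty$, where $\ell=(1+\ln\kappa)/k$. In particular, closing routes alone lowers the bound $1+\kappa$ to $(1+o(1))\ln\kappa/\ln\ln\kappa$.

## 1 Introduction

Drivers of minibuses and shared auto-rickshaws choose their own routes. Too many of them wait for passengers on lucrative routes, while riders elsewhere go unserved. Jalota and Tsao (2026) measure this loss in a model that couples driver competition with rider queuing. Their price of anarchy (PoA) is $2$ for cumulative driver profit. For rider throughput it is $1+\kappa$, where $\kappa$ bounds the ratio of the largest to the smallest per-rider profit. They then remove the loss with cross-subsidies or, for throughput, with regulated fares.

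Both remedies give every route its own price. Yet the authors stress that drivers in these systems are hard to monitor. An authority that cannot check which of a hundred routes a vehicle is serving may still be able to enforce three colors of permit, or a fare card with three markups. This leads to our question: *how much of the value of coordination survives when the planner can distinguish only $k$ classes of routes?* The existing results describe the two extremes, one class and one class per route.

**Our Contributions:** We keep the model and its fully informed planner, and restrict only the instrument.

In Section 4 we introduce *permit zones*. The planner groups routes into $k$ zones and fixes the number of drivers in each, and drivers choose freely within their zone. We prove that the profit PoA is exactly $C_k$ for every $k$ (Theorem 1). The guarantee does not depend on the number of routes.

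| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $U(k-1)$ | $1$ | $e$ | $e^2-e$ | $e^3-2e^2+\frac e2$ | $e^4-3e^3+2e^2-\frac e6$ |
| $C_k$ | 2 | 1.368 | 1.214 | 1.150 | 1.115 |
| Share of optimum | 50% | 73.1% | 82.4% | 87.0% | 89.7% |

For throughput at fixed fares, with route closures allowed, we determine the excess of the PoA over one to first order, however $k+\kappa$ tends to infinity (Theorem 2). The number of zones needed for a given small loss grows only like $1+\ln\kappa$.

Sections 5 and 6 return to the two monetary mechanisms. The constant $C_k$ is the profit PoA with $k$ cross-subsidy rates (Theorem 3), and the throughput PoA with $k$ fare markups (Theorem 4). Adding unrestricted fare control to $k$ zones or rates does not improve the profit constant (Theorem 5).

The exact constants all come from one lemma on rounding numbers down to a few levels (Lemma 2). Appendix A contains the proof of Theorem 2.

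## 2 Related Literature

Our starting point is Jalota and Tsao (2026), whose riders follow the bottleneck model of Vickrey (1969). Their profit bounds with fixed and optimized fares are the case $k=1$ of Theorems 1 and 5. Courcoubetis and Dimakis (2020) prove a related factor of two for queuing drivers, and remove it by pricing every resource. Mbonu and Eaglin (2024) document how the territories of minibus associations affect service. Our zones differ from those territories because a planner chooses both their routes and their fleets.

Mathematically, the closest work is Jin and Li (2026). Their Proposition 1 bounds the revenue ratio caused by confining a seller to $k$ prices, in a program with limited stock and buyers who have values and budgets. They obtain the sharp constants $2$ and $1+1/e$ for $k=1,2$. For $k\ge3$ they prove that the ratio lies between $1+1/(2k-1)$ and $1+1/(2k-2)$, and leave its value open. The first two constants and the rate $1/(2k)$ are therefore theirs in that setting. Our contribution is the exact value for every $k$, under general monotone demand.

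Corollary 1 translates our result into a pricing problem with these ingredients. For three prices it gives $1.2141\ldots$, within their interval $[1.2,1.25]$. We have not compared our formulation with their program line by line, so the corollary is claimed for the problem as we state it.

For $k=2$, the random level in Lemma 2 is the minimax-regret price of Bergemann and Schlag (2008), and the extremal measure is a truncated equal-revenue distribution. The function $U$ is classical (Feller 1971, Chapter XI). The shifted grids in Appendix A follow a standard technique (Hochbaum and Maass 1985).

In selfish routing, earlier work limits the size of tolls (Bonifaci et al. 2011) or the number of tolled links (Harks et al. 2015). Li et al. (2026) show that one uniform price for priority lanes cannot improve the worst-case ratio of $4/3$. Roughgarden (2006) studies link closures.

## 3 Model

### 3.1 Preliminaries

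There are $n$ routes and a mass $D>0$ of drivers, with allocations $\Omega=\{\mathbf x\ge0:\sum_ix_i=D\}$. Route $i$ has $\Lambda_i>0$ potential riders and one-way travel time $l_i$. Its *markup* $p_i$ is the fare less the operating cost per seat. The minibus has a cost advantage $S_i\ge0$ over the riders' outside option, before any delay.

Let $F$ be the vehicle capacity, $\Delta$ the length of the peak, and $\eta_E,\eta_L$ the penalties for arriving early and late. Put
$$a_i=\frac{F\Delta}{2l_i},\qquad \theta=\frac{\Delta\eta_E\eta_L}{\eta_E+\eta_L},\qquad s_i=\frac{S_i}\theta .$$
The number of riders carried by $x$ drivers (Jalota and Tsao 2026, Proposition 1) can be written as
$$\Lambda_i^M(x)=\Lambda_i-\Lambda_i\Big(1-\frac{a_ix}{\Lambda_i}\Big)_+\Big(1-\frac{s_ia_ix}{\Lambda_i}\Big)_+ .\tag{1}$$
In particular,
$$\min\{a_ix,\Lambda_i\}\le\Lambda_i^M(x)\le\min\{(1+s_i)a_ix,\Lambda_i\}.\tag{2}$$
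This function has two monotonicity properties (their Corollaries 1 and 2).

- **(M1)** $\Lambda_i^M$ is continuous, bounded and non-decreasing, and is positive for $x>0$.
- **(M2)** $\Lambda_i^M(x)/x$ is non-increasing and has a finite limit at $0$.

If $s_i>0$, the ratio in (M2) is strictly decreasing. The upper bounds in Sections 4 and 5 use only (M1) and (M2).

Route $i$ earns $P_i(x)=p_i\Lambda_i^M(x)$. Each of its drivers earns $\pi_i(x)=P_i(x)/x$, extended continuously to $x=0$. An allocation is an *equilibrium* if every used route maximizes $\pi_i(x_i)$. The two objectives are cumulative driver profit $P(\mathbf x)=\sum_iP_i(x_i)$ and rider throughput $R(\mathbf x)=\sum_i\Lambda_i^M(x_i)$. Until Section 6, markups are fixed and positive.

### 3.2 Permit Zones and Price of Anarchy

**Definition 1 (Zoning).** A *$k$-zoning* consists of at most $k$ disjoint nonempty sets of routes $G_j$, with permit numbers $D_j>0$ that sum to $D$. Routes in no zone are closed. An equilibrium of the zoning places $D_j$ drivers on $G_j$ so that every used route of $G_j$ maximizes $\pi_i(x_i)$ within $G_j$. This maximum is the zone's *wage*.

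**Definition 2 (Price of Anarchy of an Instrument).** The *guarantee* of a class of policies on an instance is the supremum, over policies in the class, of the objective at the policy's worst equilibrium. The PoA of the class is the supremum, over instances, of the centralized optimum divided by the guarantee.

Instances have demand (1) and any finite number of routes. We write $\text{P-PoA}^{\rm zone}_k$ for the profit PoA of $k$-zonings. We write $\text{R-PoA}^{\rm zone}_k(\kappa)$ for their throughput PoA over instances with $\max_ip_i/\min_ip_i\le\kappa$.

## 4 Price of Anarchy Bounds

### 4.1 Zone Equilibria and a Rounding Lemma

For $\rho>0$, let $\bar x_i(\rho)$ be the largest $x$ with $\pi_i(x)\ge\rho$, or $0$ if there is none. It is finite, and $P_i(\bar x_i(\rho))=\rho\,\bar x_i(\rho)$. For a set $G$ of routes, put $X_G(\rho)=\sum_{i\in G}\bar x_i(\rho)$.

**Lemma 1 (Equilibria Within a Zone).** *A zone $G$ with $D_G>0$ drivers has an equilibrium. For every equilibrium $\mathbf x$ and every $\rho>0$:*

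*(a) the wage is at least $\rho$ if and only if $D_G\le X_G(\rho)$;*

*(b) if $D_G\ge X_G(\rho)$, then $x_i\ge\bar x_i(\rho)$ for all $i\in G$;*

*(c) the zone's profit is at least $\rho\min\{D_G,X_G(\rho)\}$.*

*Proof.* Any maximizer of $\sum_{i\in G}\int_0^{x_i}\pi_i$ is an equilibrium. If the wage is at least $\rho$, then $x_i\le\bar x_i(\rho)$ for all $i$. If it is less than $\rho$, then $x_i\ge\bar x_i(\rho)$ for all $i$, strictly on used routes. Summing gives (a).

If some $x_i<\bar x_i(\rho)$, the wage is at least $\pi_i(x_i)\ge\rho$. Then $x_j\le\bar x_j(\rho)$ for all $j$, so $D_G<X_G(\rho)$. This proves (b). Part (c) follows from (a) when $D_G\le X_G(\rho)$, and from (b) and (M1) otherwise. ∎

By (a), all equilibria of a zone have the same wage, and adding routes to the zone cannot lower it. Closures are therefore never needed for the profit objective.

A zoning supports at most $k$ wages, so its design is a rounding problem. The function that solves this problem is
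$$U(x)=0\quad(x<0),\qquad U(x)=1+\int_{x-1}^xU(t)\,dt\quad(x\ge0).\tag{3}$$
This is the renewal equation for the expected number of uniform draws needed to exceed $x$. On $[0,\infty)$, $U$ is continuous and strictly increasing, with $U(0)=1$. Its derivative for $x>0$, $x\ne1$, is $u(x):=U(x)-U(x-1)$. It is classical that
$$U(x)=\sum_{j=0}^{\lfloor x\rfloor}\frac{(j-x)^j}{j!}e^{x-j},\qquad U(x)=2x+\tfrac23+o(1)\quad(x\to\infty).$$

Throughout, set $m=k-1$ and $H=U(m)$, so that $C_k=(H+1)/H$. For a finite set $Q\subset[0,\infty)$, let $\lfloor v\rfloor_Q$ be the largest element of $Q\cup\{0\}$ that is at most $v$.

**Lemma 2 (Optimal Rounding).**

*(a) Let $\xi$ be uniform on $(0,1)$, and let $Q_\xi=\{U(j-\xi):1\le j\le m\}$. Then $\mathbb E\lfloor v\rfloor_{Q_\xi}=(v-1)_+$ for every $v\in[0,H]$.*

*(b) There is a measure $\mu$ on $[1,H]$, of total mass $H$, such that every $Q$ with $|Q|\le m$ satisfies*
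$$\int\lfloor v\rfloor_Q\,d\mu\le\int v\,d\mu-H.$$

In words, a random set of $m$ levels loses at most one on every input, and no set of $m$ levels loses less than one on average under $\mu$.

*Proof.* (a) For $v<1$ both sides vanish. Otherwise write $v=U(s)$ with $s\in[0,m]$. The largest point $t$ of $\mathbb Z-\xi$ with $t\le s$ is uniform on $(s-1,s]$. Moreover $\lfloor v\rfloor_{Q_\xi}=U(t)$, including when $t<0$. By (3), the mean of $U(t)$ is $U(s)-1$.

(b) Define measures $\sigma$ and $\nu$ on $[0,m]$ by
$$\sigma[0,r]=U(r),\qquad \nu[s,m]=U(m-s).$$
Thus $\sigma$ has density $u(r)$ and a unit atom at $0$, while $\nu$ has density $u(m-s)$ and a unit atom at $m$. Let $\mu$ be the image of $\nu$ under $U$. Levels above $H$ are useless, and levels below $1$ can be raised to $1$. We may therefore assume $Q=U(A)$ with $A\subset[0,m]$.

Weight the intervals $[r,s]\subseteq[0,m]$ by the product measure $\sigma\otimes\nu$. For fixed $s$, the set of $r\le s$ for which $[r,s]$ meets $A$ has $\sigma$-measure $\lfloor U(s)\rfloor_Q$. Hence $\int\lfloor v\rfloor_Q\,d\mu$ is the total weight of the intervals that meet $A$.

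Call an interval *short* if $s-r<1$, and *long* otherwise. Let $g(t)$ be the weight of the short intervals containing $t$. We claim that $g$ is constant on $[0,m]$. For $t<t'$, the difference $g(t')-g(t)$ is the weight of the short intervals with $r\in(t,t']$, minus the weight of those with $s\in[t,t')$. These ranges contain no atom of $\sigma$ and $\nu$, respectively. Since
$$\nu[r,r+1)=u(m-r),\qquad \sigma(s-1,s]=u(s),$$
we obtain
$$g(t')-g(t)=\int_t^{t'}u(r)\,u(m-r)\,dr-\int_t^{t'}u(m-s)\,u(s)\,ds=0 .$$

It follows that $m$ points meet weight at most $W+mg$, where $W$ is the weight of all long intervals. Each grid $\{j-\xi:1\le j\le m\}$ attains this bound, because it meets every long interval and meets no short interval twice. Averaging over $\xi$ and using (a) gives $W+mg=\int(v-1)\,d\mu$, as required. ∎

### 4.2 Price of Anarchy for Cumulative Driver Profit

**Theorem 1 (Profit PoA with $k$ Zones).** *For every $k\ge1$, $\text{P-PoA}^{\rm zone}_k=C_k$. Moreover, under any demand satisfying (M1) and (M2), each allocation $\mathbf x^*$ admits a $k$-zoning whose equilibria all earn at least $P(\mathbf x^*)/C_k$.*

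Tightness rests on the following construction, which we reuse for the monetary mechanisms.

**Proposition 1 (Hard Instances).** *For every $\delta\in(0,1)$ there are $D>0$ and finitely many pairs $\Lambda_i,d_i>0$ with the following properties.*

*(a) Some $\mathbf x\in\Omega$ has $\sum_i\min\{x_i/d_i,\Lambda_i\}\ge H+1-\delta$.*

*(b) Suppose $\sum_ix_i\le D$ and $0\le b_i\le\min\{x_i/d_i,\Lambda_i\}$. If $b_i/x_i$ takes at most $k$ values on $\{i:x_i>0\}$, then $\sum_ib_i\le H$.*

*Proof of Proposition 1.* Take $\mu$ from Lemma 2, and set
$$D=H+\int(H-v)\,d\mu=H^2+H-\int v\,d\mu .$$
Round each $v$ to the largest multiple of $\delta$ strictly below it. For each rounded value $v_i$ of positive mass, create a route $i\ge1$ with $\Lambda_i$ equal to that mass and $d_i=H-v_i>0$. These routes have $\sum_{i\ge1}\Lambda_i=H$. Add a route $0$ with $d_0=H$ and $\Lambda_0=D/H$.

(a) Setting $x_i=\Lambda_id_i$ for $i\ge1$ contributes $H$ and uses at most $D-H+\delta H$ drivers. The remaining drivers contribute at least $1-\delta$ on route $0$.

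(b) If $b_0=0$, the claim follows from $\sum_{i\ge1}\Lambda_i=H$. Otherwise one of the values is $b_0/x_0\le1/H$, so at most $m$ values $w$ exceed $1/H$. Let $Q$ consist of the numbers $H-1/w$ for those values.

A route with $b_i/x_i=w>1/H$ has $i\ge1$ and $1/w\ge d_i$. Hence
$$Hb_i-x_i=b_i(H-1/w)\le\Lambda_i\lfloor v_i\rfloor_Q .$$
Every other route has $Hb_i-x_i\le0$. By Lemma 2(b),
$$H\sum_ib_i-D\le\int\lfloor v\rfloor_Q\,d\mu\le\int v\,d\mu-H=H^2-D .\qquad∎$$

*Proof of Theorem 1.* **Upper bound.** Write $P^*=P(\mathbf x^*)$ and $V=P^*/C_k$, so that $P^*-V=V/H$. For each used route let $d_i=1/\pi_i(x_i^*)$, the number of drivers per unit of profit. Number these routes in increasing order of $d_i$.

Let $r$ be the first index at which the cumulative profit reaches $V$. Put $b_i=P_i(x_i^*)$ for $i<r$, and choose $b_r\in(0,P_r(x_r^*)]$ so that $\sum_{i\le r}b_i=V$. The remaining profit $V/H$ uses at least $d_r$ drivers per unit. Therefore
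$$D\ge\sum_{i\le r}b_id_i+\frac{Vd_r}{H}.\tag{4}$$

For $i\le r$, define
$$v_i=H\Big(1-\frac{d_i}{d_r}\Big),\qquad \hat d_i=d_r\Big(1-\frac{\lfloor v_i\rfloor_{Q_\xi}}{H}\Big).$$
The numbers $\hat d_i\ge d_i$ take at most $k$ values. Lemma 2(a) gives $\mathbb E\hat d_i\le d_i+d_r/H$. By (4), some $\xi$ satisfies $\sum_{i\le r}b_i\hat d_i\le D$.

Fix this $\xi$, and let the zones $G_j$ be the level sets of $\hat d$. Write $1/\rho_j$ for the value of $\hat d$ on $G_j$. We can choose permits summing to $D$ with $\rho_jD_j\ge\sum_{i\in G_j}b_i$. For $i\in G_j$ we have $\pi_i(x_i^*)\ge\rho_j$, so $\bar x_i(\rho_j)\ge x_i^*$. By (M1),
$$\rho_j\bar x_i(\rho_j)=P_i(\bar x_i(\rho_j))\ge b_i .$$
Lemma 1(c) now shows that zone $j$ earns at least $\sum_{i\in G_j}b_i$. The total is at least $V$.

**Lower bound.** Use Proposition 1 with $p_i=1$, $S_i=0$ and $a_i=1/d_i$, so that $P_i(x)=\min\{x/d_i,\Lambda_i\}$. The optimum is at least $H+1-\delta$. At any equilibrium of a $k$-zoning, $P_i(x_i)/x_i$ takes at most $k$ values on used routes, so profit is at most $H$. Let $\delta\to0$. ∎

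The zones in this proof are consecutive blocks in the order of $\pi_i(x_i^*)$. Given $\mathbf x^*$, dynamic programming over such blocks minimizes $\sum_ib_i\hat d_i$ in $O(kn^2)$ operations, so no randomization is needed.

Reading drivers as stock and wages as prices gives a statement about pricing.

**Corollary 1 (Selling with $k$ Prices).** *A seller has $D$ units of a divisible good, and buyer $i$ has per-unit value $w_i>0$ and budget $B_i>0$. The seller chooses prices $q_i\in[0,w_i]$ and quantities $x_i\ge0$, subject to $q_ix_i\le B_i$ and $\sum_ix_i\le D$. The worst-case ratio between the optimal revenue and the optimal revenue with at most $k$ distinct prices among served buyers is $C_k$.*

*Proof.* Apply Theorem 1 to $P_i(x)=\min\{w_ix,B_i\}$, and charge each served buyer the wage of its zone. For tightness, apply Proposition 1 with $w_i=1/d_i$, $B_i=\Lambda_i$ and $b_i=q_ix_i$. ∎

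### 4.3 Price of Anarchy for Rider Throughput

With equal markups, throughput is proportional to profit, so $\text{R-PoA}^{\rm zone}_k(1)=C_k$. With unequal markups, a route can attract many drivers while carrying few riders, and closing it can help. Put
$$\ell=\frac{1+\ln\kappa}k,\qquad \psi(\ell)=\frac{\ell}{\ln(1+\ell)} .$$

**Theorem 2 (Throughput PoA with $k$ Zones and Closures).** *Along every sequence of integers $k\ge1$ and reals $\kappa\ge1$ with $k+\kappa\to\infty$,*
$$\text{R-PoA}^{\rm zone}_k(\kappa)-1=(1+o(1))\big(\psi(\ell)-1\big).$$

For fixed $\kappa$, the PoA is $1+(1+o(1))(1+\ln\kappa)/(2k)$. For $k=1$, the planner does nothing except close routes, and the PoA is $(1+o(1))\ln\kappa/\ln\ln\kappa$. This is exponentially smaller than the unregulated value $1+\kappa$, although no fare is changed and no transfer is paid. Appendix A gives the proof, together with explicit bounds for finite $k$ and $\kappa$.

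## 5 Mechanism I: Cross-subsidization with $k$ Rates

A cross-subsidy adds a transfer $\tau_i\in\mathbb R$ to the pay of each driver on route $i$. Drivers may then choose any route. We call $\boldsymbol\tau$ a *$k$-rate scheme* if it takes at most $k$ values and is budget-balanced, meaning $\sum_i\tau_ix_i=0$, at every equilibrium.

**Theorem 3 (Profit PoA with $k$ Rates).** *For every $k\ge1$, the profit PoA of $k$-rate schemes is $C_k$.*

Thus one toll and one subsidy secure a fraction of optimal profit arbitrarily close to $e/(e+1)$. Transfers that offset the wage differences of a zoning reproduce it as one equilibrium. The work in the proof is to control all the other equilibria.

*Proof.* At an equilibrium of a $k$-rate scheme, $\pi_i(x_i)$ takes at most $k$ values on used routes. The lower bound is therefore that of Theorem 1.

For the upper bound, take a $k$-zoning that covers all routes and earns $V\ge P^*/C_k$, where $P^*$ is the optimal profit. Order its wages as $\rho_1\ge\rho_2\ge\cdots$. A monotone function takes only countably many values more than once. So we can choose $c<1$, arbitrarily close to $1$, such that no $\pi_i$ takes any value $c\rho_j$ twice.

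Put $X_j=X_{G_j}(c\rho_j)$, which is at least $D_j$ by Lemma 1(a). Let $J$ be the first index with $X_1+\dots+X_J\ge D$. Define new fleets and wages as follows.

- For $j<J$, let $D_j'=X_j$ and $\rho'_j=c\rho_j$.
- Let $D'_J=D-\sum_{j<J}X_j$, and let $\rho'_J$ be the wage of $G_J$ with $D'_J$ drivers. Lemma 1(a) gives $\rho_J'\ge c\rho_J$.
- For $j>J$, let $D'_j=0$ and choose $\rho'_j>\max_i\pi_i(0)$.

Drivers have moved only toward zones with higher original wages. Hence $V':=\sum_j\rho_j'D_j'\ge cV$.

Set $\tau_i=V'/D-\rho_j'$ for $i\in G_j$. Let $\mathbf x$ be an equilibrium of $G_J$ with $D_J'$ drivers on that zone, and let $x_i=\bar x_i(\rho'_j)$ on every other zone $G_j$. Then $\mathbf x$ is an equilibrium under $\boldsymbol\tau$, with net pay $V'/D$.

Let $\mathbf y$ be any equilibrium under $\boldsymbol\tau$. Some route has $x_i>0$ and $y_i\le x_i$, so the net pay at $\mathbf y$ is at least that at $\mathbf x$. By symmetry the two are equal. For $i\in G_j$ with $j\ne J$, it follows that $\pi_i(y_i)\le\rho_j'$, with equality if $y_i>0$. Since $\pi_i$ does not take the value $\rho'_j$ twice, $y_i=x_i$.

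Every zone therefore holds $D_j'$ drivers at $\mathbf y$. Thus $P(\mathbf y)=V'$ and $\sum_i\tau_iy_i=0$. Let $c\to1$. ∎

## 6 Mechanism II: Fare Optimization with $k$ Markups

Now the planner chooses $p_i\in[0,M_i]$, where $M_i>0$ is the largest markup that riders accept and $S_i=M_i-p_i$. We write $\Lambda_i^M(x,p_i)$ for the demand (1), which is non-increasing in $p_i$. In both theorems below, the centralized benchmark chooses the allocation and all $n$ markups freely.

**Theorem 4 (Throughput PoA with $k$ Markups).** *For every $k\ge1$, the throughput PoA of fare vectors with at most $k$ distinct markups is $C_k$.*

**Theorem 5 (Profit PoA with Optimized Fares).** *For every $k\ge1$, the profit PoA of unrestricted fares combined with a $k$-zoning, or with a $k$-rate scheme, is $C_k$.*

The asymmetry that Jalota and Tsao found between the objectives thus persists at every $k$. For throughput, $k$ markups achieve the constant that $k$ zones achieve for profit. For profit, even $n$ markups do not improve the worst case. As in their Theorem 4, the throughput guarantee uses markups that tend to zero, and it imposes no reservation wage.

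*Proof of Theorems 4 and 5.* **Upper bound for throughput.** Centralized throughput is maximized at zero markups. Consider the auxiliary instance with demands $\Lambda_i^M(\cdot,0)$ and unit profit per rider. By Theorem 1, it has a $k$-zoning that covers all routes, with an equilibrium $\mathbf x$ carrying at least a $1/C_k$ fraction of the optimum. Let $\rho_j$ be its wages.

In the real instance, set $p_i=t/\rho_j$ for $i\in G_j$, with $t>0$ small. As $t\to0$, the rescaled payoffs $\pi_i(y)/t$ converge uniformly on $[0,D]$ to
$$\frac{\Lambda_i^M(y,0)}{\rho_j\,y}.$$
At $\mathbf x$, these limiting payoffs equal $1$ on used routes and are at most $1$ elsewhere. They are strictly decreasing because $M_i>0$, so $\mathbf x$ is their unique equilibrium. Every limit point of equilibria as $t\to0$ is an equilibrium of the limiting game, and hence equals $\mathbf x$. By continuity, the worst equilibrium throughput tends to $\sum_i\Lambda_i^M(x_i,0)$.

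**Upper bound for profit.** By continuity, some positive markups nearly attain the centralized benchmark. Apply Theorem 1 or Theorem 3 at those markups.

**Lower bounds.** Use Proposition 1 with $M_i=M:=\delta\theta$ and $a_i=1/((1+\delta)d_i)$. Every feasible markup gives $s_i\le\delta$. By (2),
$$\frac{\min\{x/d_i,\Lambda_i\}}{1+\delta}\le\Lambda_i^M(x,p_i)\le\min\{x/d_i,\Lambda_i\}.$$
Optimal throughput is therefore at least $(H+1-\delta)/(1+\delta)$. Optimal profit is at least $M$ times this quantity.

Suppose there are at most $k$ markups, not all zero. Then the equilibrium wage $\rho$ is positive, and each driver on a used route carries $\rho/p_i$ riders. Proposition 1(b), with $b_i=\Lambda_i^M(x_i,p_i)$, bounds throughput by $H$. If all markups are zero, placing every driver on route $1$ is an equilibrium, and it also carries at most $H$ riders.

Under any fares with $k$ zones or rates, apply Proposition 1(b) with $b_i=P_i(x_i)/M$. It bounds equilibrium profit by $MH$. Letting $\delta\to0$ proves both theorems. ∎

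## 7 Conclusion and Future Work

A few well-chosen classes recover much of the value of route-by-route control. One sequence of constants measures the remaining loss, for permits and tolls under the profit objective and for markups under the throughput objective.

Our results are worst-case bounds for a planner who knows demand, and we have not tested them on data. The exact value of $\text{R-PoA}^{\rm zone}_k(\kappa)$ for finite $k$ and $\kappa>1$ remains open. It would also be useful to know how the bounds change when zones must be geographically contiguous, when drivers have reservation wages, or when the objective is total social welfare.

## Appendix A: Proof of Theorem 2

Write $\Gamma=\text{R-PoA}^{\rm zone}_k(\kappa)$ and $L=1+\ln\kappa$. Both the lower and the upper bounds use the convex function
$$z(t)=t\quad(0\le t\le1),\qquad z(t)=e^{t-1}\quad(t\ge1).$$
It satisfies $z'=\max\{1,z\}$ and $z(L)=\kappa$.

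### A.1 Lower Bounds

**Proposition 2.** *For all $k$ and $\kappa$, $\Gamma\ge\frac12(1+\sqrt{1+2\ell})$. If $\kappa>1$, then also $\Gamma\ge\psi((\ln\kappa)/k)$.*

*Proof.* Take $t_0=0$ for the first bound and $t_0=1$ for the second. Let $\delta=(L-t_0)/n$ and $t_i=t_0+i\delta$ for $1\le i\le n$. Give route $i$ the parameters
$$\Lambda_i=\delta,\qquad S_i=0,\qquad p_i=\frac1{z'(t_i)}\in[1/\kappa,1],\qquad \frac1{a_i}=d_i:=\min\{t_i,1\}=p_iz(t_i).$$
With $D=\sum_i\delta d_i$, the optimum carries all $L-t_0$ riders.

Consider any equilibrium of a $k$-zoning. Write the wage of zone $j$ as $1/z(\omega_j)$. Let route $i$ carry $b_i$ riders and zone $j$ carry $T_j$, with $T_j=0$ if there is no $j$th zone. A used route $i\in G_j$ has $t_i\le\omega_j$ and $x_i=b_ip_iz(\omega_j)$. Hence
$$x_i-b_id_i=b_i\,\frac{z(\omega_j)-z(t_i)}{z'(t_i)}\ge b_i\,\phi(\omega_j-t_i),$$
where $\phi(y)=y$ if $t_0=0$, and $\phi(y)=e^y-1$ if $t_0=1$.

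At most $y+\delta$ riders belong to routes with $0\le\omega_j-t_i\le y$. So the right-hand sides in zone $j$ sum to at least $\int_0^{(T_j-\delta)_+}\phi$. On the other hand,
$$\sum_i(x_i-b_id_i)=\sum_i(\delta-b_i)d_i\le L-t_0-\sum_jT_j .$$
Put $T=\frac1k\sum_j(T_j-\delta)_+$. Jensen's inequality gives
$$T+\int_0^T\phi\le\frac{L-t_0}k .$$
Thus $T\le\sqrt{1+2\ell}-1$ if $t_0=0$, and $T\le\ln(1+(\ln\kappa)/k)$ if $t_0=1$. Throughput is at most $k(T+\delta)$. Let $n\to\infty$. ∎

### A.2 Upper Bounds

Fix a throughput-optimal allocation $\mathbf x^*$, with value $R^*$. For each used route, put $R_i=\Lambda_i^M(x_i^*)$ and $d_i=x_i^*/R_i$.

A *plan* selects some of these routes and assigns them numbers $b_i\in(0,R_i]$ and $\hat d_i\ge d_i$. Its *value* is $\sum b_i$ and its *cost* is $\sum b_i\hat d_i$. Its *wages* are the distinct numbers $p_i/\hat d_i$.

**Lemma 3 (Implementing a Plan).** *Suppose a nonempty plan has cost at most $D$ and at most $k-1$ wages. Then some $k$-zoning has throughput at least the plan's value at every equilibrium.*

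*Proof.* Put $\bar x_i=\bar x_i(p_i/\hat d_i)$. Then $\bar x_i\ge x_i^*$, so $\bar x_i/\hat d_i=\Lambda_i^M(\bar x_i)\ge b_i$. Number the selected routes in increasing order of $\hat d_i$. Let $r$ be the first index with $\bar x_1+\dots+\bar x_r\ge D$, or the last index if there is none.

Group the routes $i<r$ by wage, and give each group $\sum\bar x_i$ permits. Make route $r$ a zone of its own with the remaining permits, and close all other routes. By Lemma 1(b), every equilibrium has $x_i=\bar x_i$ for $i<r$.

If $\sum_i\bar x_i<D$, every selected route carries at least $b_i$ riders. Otherwise $x_r\le\bar x_r$, and throughput is at least $\sum_{i\le r}x_i/\hat d_i$ by (M2). This is the greedy optimum of the fractional knapsack problem
$$\max\Big\{\sum_iy_i/\hat d_i:\ 0\le y_i\le\bar x_i,\ \sum_iy_i\le D\Big\}.$$
The choice $y_i=b_i\hat d_i$ is feasible for it. ∎

**Proposition 3.**

*(a) If $k\ge3$ and $h=L/(k-2)$, then $\Gamma\le(e^h-1)/h$.*

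*(b) For every $\gamma>1$, $\Gamma\le\gamma+\max\{1,\lceil\log_\gamma\kappa\rceil/k\}$.*

*(c) If $k\to\infty$ and $\ell\to\ell_0\in(0,\infty)$, then $\limsup\Gamma\le\psi(\ell_0)$.*

*Proof.* **(a)** Let $E=(e^h-1)/h$ and $V=R^*/E$. Order the used routes by increasing $d_i$. As in Theorem 1, select routes $1,\dots,r$ with $b_i=R_i$ for $i<r$ and $\sum_{i\le r}b_i=V$. Choose units so that $d_r=1$ and $\max_ip_i=1$. Then
$$D\ge\sum_{i\le r}b_id_i+V(E-1).$$

For $i\le r$, write $d_i/p_i=z(t_i)$ with $t_i\in(0,L]$. Round $t_i$ up to $t_i+y_i$ on a uniformly shifted grid of spacing $h$, and put $\hat d_i=p_iz(t_i+y_i)$. The rounded points lie in $(0,L+h)$, so there are at most $k-1$ wages.

We have $z'(t+y)\le e^yz'(t)$ for $y\ge0$, and $p_iz'(t_i)=\max\{p_i,d_i\}\le1$. Therefore $\hat d_i\le d_i+e^{y_i}-1$. Since $y_i$ is uniform on $[0,h)$, it follows that $\mathbb E\hat d_i\le d_i+E-1$. Some shift thus gives a plan of value $V$ and cost at most $D$, and Lemma 3 applies.

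**(b)** Let $q=\max\{1,\lceil\log_\gamma\kappa\rceil/k\}$, $V=R^*/(\gamma+q)$ and $\lambda=V/D$. Discard the used routes with $d_i>1/(\gamma\lambda)$. They carry at most $\gamma V$ riders at $\mathbf x^*$, so the others carry at least $qV$.

Sort the remaining routes by markup into $\max\{1,\lceil\log_\gamma\kappa\rceil\}$ bands of the form $[\beta_j/\gamma,\beta_j]$. Take as zones the $k$ nonempty bands that carry the most riders, or all of them if there are fewer. Together they carry at least $V$ at $\mathbf x^*$.

Put $\rho_j=\lambda\beta_j$. A route in zone $j$ has $p_i/d_i\ge\rho_j$, so $\bar x_i(\rho_j)\ge x_i^*$. Distribute the permits in proportion to the numbers $X_{G_j}(\rho_j)$.

If these numbers sum to at most $D$, Lemma 1(b) gives $x_i\ge x_i^*$ on every open route. Otherwise Lemma 1(a) gives zone $j$ a wage of at least $\rho_j$, so every driver carries at least $\rho_j/p_i\ge\lambda$ riders. In both cases throughput is at least $V$.

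**(c)** Choose units so that $R^*=D=1$. Fix a large integer $B$, and put $h=\ell_0+1/B$. Give route $i$ weight $R_i$. Discard the routes with $d_i>B$, whose total weight is at most $1/B$. For the others, put
$$d_i'=d_i+1/B\in[1/B,2B],\qquad t_i=\ln(d_i'/p_i).$$
The points $t_i$ lie in an interval of length at most $\ln\kappa+\ln(2B^2)$. Cut this interval at no more than $B^5$ quantiles, so that each remaining piece, excluding the cut points, has weight at most $B^{-5}$.

Select every route located at a cut point, with $\hat d_i=d_i'$. For each piece, independently draw a uniformly shifted grid of spacing $h$. Let $y_i$ be the distance from $t_i$ up to the next point of its grid. Select route $i$ if $y_i\le\ln(1+h)$, with $\hat d_i=d_i'e^{y_i}$. Use $b_i=R_i$ for all selected routes.

The number of wages is at most
$$\frac{\ln\kappa+\ln(2B^2)}h+3B^5+2 .$$
This is eventually at most $k-1$, because $(\ln\kappa)/k\to\ell_0<h$.

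A route inside a piece is selected with probability $1/\psi(h)$. Its expected cost is
$$\frac{R_id_i'}{h}\int_0^{\ln(1+h)}e^y\,dy=R_id_i' .$$
The plan therefore has expected value at least $(1-1/B)/\psi(h)$ and expected cost at most $1+1/B$.

Each piece contributes at most $2B(1+h)$ times its weight to either quantity. By independence, both variances are at most $4(1+h)^2B^{-3}$. For large $B$, Chebyshev's inequality gives an outcome in which both quantities are within $1/B$ of their means. Dividing every $b_i$ by $1+2/B$ makes the cost at most $1$. By Lemma 3,
$$\liminf\frac1\Gamma\ge\frac{(1-1/B)/\psi(h)-1/B}{1+2/B}.$$
Let $B\to\infty$. ∎

### A.3 Combining the Bounds

It suffices to consider sequences along which $\ell$ has a limit $\ell_0\in[0,\infty]$.

- If $\ell_0=0$, then $k\to\infty$. The first bound in Proposition 2, the bound in Proposition 3(a), and $\psi(\ell)$ all equal $1+(1+o(1))\ell/2$.
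- If $0<\ell_0<\infty$, then $k+\kappa\to\infty$ forces $k\to\infty$, so $(\ln\kappa)/k\to\ell_0$. Propositions 2 and 3(c) give $\Gamma\to\psi(\ell_0)>1$.
- If $\ell_0=\infty$, apply Proposition 3(b) with $\gamma=\ell/(\ln\ell)^2$. It gives $\Gamma\le\gamma+1+\ell/\ln\gamma=(1+o(1))\psi(\ell)$. Proposition 2 matches this, because $(\ln\kappa)/k\ge\ell-1$.

In each case $(\Gamma-1)/(\psi(\ell)-1)\to1$, which proves Theorem 2. ∎
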